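# The Limit of Block Segmentation Models with Bounded Overlap and a Bayes Code That Attains Its Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes code for the quadtree image model mixes $d+1$ block predictors at each pixel of an $n\times n$ image, where $n=2^d$. However, one boundary off the dyadic grid can make its redundancy almost linear in $n$. In this paper, we determine how far a change of the segmentation model can improve this. We allow any prior on any class of segmentations, with blocks of any shape, provided that each pixel lies in at most $D\le n$ candidate blocks. Images are binary, and blocks have independent parameters and a fixed finite context template. The test sources have two memoryless regions whose parameters satisfy a separation condition.

When one region is a rectangle with a random corner, the least redundancy is $n^{\gamma_D}$, up to a factor polynomial in $D$ and $d$ and an additive constant. Here $\gamma_D\sim\sqrt{3/D}$ is the least size at which $D$ translates of an axis-parallel isosceles right triangle cover the unit square. For $D=d+1$, the optimum is therefore $2^{\sqrt{3d}+O(\log d)}$. We construct a model that attains this value per rectangle against every rectangular tiling, and we calculate its Bayes code exactly in $O(d)$ arithmetic operations per pixel. In contrast, when the boundary is a random straight line, no model in the class with $D$ polynomial in $d$ improves on the quadtree by more than a factor polynomial in $d$.

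## I. Introduction

### A. Bayes codes for segmented images

A Bayes code is optimal for the generative model from which it is derived, so a better code has to come from a better model. Nakahara and Matsushima [1] proposed a model in which a random quadtree divides the image into blocks with independent parameters. Adapting context tree weighting [2], they calculated its Bayes code exactly in $O(d)$ operations per pixel.

This is possible because, although there are very many quadtrees, a given pixel lies in only $d+1$ different blocks. We call the number of candidate blocks per pixel the *overlap* of a model. It is the number of predictors that the Bayes code mixes.

The price is that a boundary off the dyadic grid must be traced by many small blocks. The improper quadtree model [3] has more block shapes, but it shares this weakness. Admitting all dyadic rectangles, as Donoho [4] does in regression and Chatterjee and Goswami [5] do in online prediction, reduces the cost of an axis-parallel rectangle to a polynomial in $d$. However, it raises the overlap to $(d+1)^2$. For sequences, Lu and Hazan [6] studied how regret depends on the number of active predictors. To the best of our knowledge, the optimal trade-off between overlap and redundancy for images has not been determined.

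### B. Block segmentation and range searching

A related question arises in range searching. One stores sums over subsets, each point belongs to few subsets, and each query rectangle must be a union of few subsets. One-dimensional trade-offs go back to [7]. In the plane, the lower bounds of Fredman [8] and Chazelle [9], and later ones such as [10], [11], are polylogarithmic at small update cost. They do not identify a polynomial exponent there. The standard constructions are products of one-dimensional hierarchies, which give the exponent $2/\sqrt D$ at overlap $D$. Half-planes are known to be much harder than rectangles [12].

Such bounds do not directly bound redundancy. A code may use blocks that cross the true boundary, and context models can partly adapt to both sides. Moreover, a mixture of segmentations can be better than each of its components.

### C. The contribution of this paper

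We obtain the following results for the models and sources specified in Section II.

1. For one rectangular corner, we prove a lower bound with exponent $\gamma_D$, which is defined by a covering problem for triangles.
2. We construct a model that attains this exponent for every $D$, together with an exact sequential algorithm. Since $\gamma_D\sim\sqrt{3/D}$, the product exponent $2/\sqrt D$ is not optimal.
3. For a random straight edge, we prove that the quadtree is optimal up to polylogarithmic factors among models of polylogarithmic overlap.

The lower bounds concern Bayes codes of segmentation models with a given overlap. They are not bounds on the running time of arbitrary codes.

Section II defines the models. Section III states the lower bounds, and Section IV gives the matching model and algorithm. Section V gives examples, Section VI describes future works, and Section VII concludes. The proofs are in the appendices.

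## II. The class of stochastic models

Let $d\ge1$, $n=2^d$, and $s_\lambda=\{0,\dots,n-1\}^2$. We number the pixels $t=0,\dots,n^2-1$ in raster order and identify each number with its position. The value of pixel $t$ is $V_t\in\{0,1\}$, and $v^t=v_0\cdots v_t$. Logarithms have base 2.

**Definition 1.** A *segmentation* $m$ is a partition of $s_\lambda$ into nonempty sets, called *blocks*. Blocks need not be connected. For a class $\mathcal M$ of segmentations, let $\mathcal S$ consist of all blocks that occur in $\mathcal M$ and all singletons. Let $\mathcal S_t=\{s\in\mathcal S: t\in s\}$. The *overlap* of $\mathcal M$ is $\max_t|\mathcal S_t|$.

Fix a template of $r\ge0$ distinct offsets, each pointing backward in raster order. The context $\omega_t\in\{0,1\}^r$ lists the values at these offsets from $t$. Positions outside the image are read as 1.

**Assumption 1.** Each block $s$ has a parameter $\theta_s:\{0,1\}^r\to[0,1]$. If $t\in s\in m$, then
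$$p(V_t=1\mid v^{t-1},\boldsymbol\theta^m,m)=\theta_s(\omega_t).$$

**Assumption 2.** Given $m$, the parameters $\boldsymbol\theta^m=(\theta_s)_{s\in m}$ are independent, and the prior $p_s$ of $\theta_s$ does not depend on $m$. For a fixed $\mu\in[1/2,1)$, every block satisfies $\mathbb E\,\theta_s(\mathbf 1)\le\mu$, where $\mathbf 1$ is the all-one context.

These are binary, finite-context versions of Assumptions 1 and 3 of [1], with a bound on the prior mean added. We impose no condition on the prior $p(m)$. The *standard prior* makes all $\theta_s(\omega)$ independent $\mathrm{Beta}(1/2,1/2)$ variables. With $r=0$, it is the prior used in the experiments of [1].

For $\Omega\subseteq s_\lambda$, let $P_\Omega$ be the source whose pixels are independent and equal 1 with probability $a$ in $\Omega$ and $b$ outside $\Omega$.

**Assumption 3.** The constants $a,b\in[0,1]$ satisfy $a\ne b$ and $a\kappa>\mu$, where $\kappa=\min\{a,b\}^r$ ($\kappa=1$ if $r=0$).

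For every template, this holds if $a\neq b$ are close enough to 1. For $r=0$ and $\mu=1/2$, it only requires $a>1/2$ and $b\ne a$. It excludes the case in which singletons already code $\Omega$ without loss.

Assumptions 1–3 are in force throughout. The letters $c,C$ denote positive constants that depend only on $r,a,b,\mu$.

## III. The Bayes code and the lower bounds on its redundancy

The Bayes code assigns to an image $\boldsymbol v$ the probability
$$Q(\boldsymbol v)=\sum_{m\in\mathcal M}p(m)\int p(\boldsymbol v\mid\boldsymbol\theta^m,m)\prod_{s\in m}p_s(\mathrm d\theta_s).$$
We call any such $Q$ a *block code*. Given $m$, the posterior of the parameters factorizes over the blocks. Hence, as in [1, Lemma 1], the coding probability is
$$q^*(v_t\mid v^{t-1})=\sum_{s\in\mathcal S_t}\Pr(s\in m\mid v^{t-1})\,\tilde q(v_t\mid v^{t-1},s),$$
where $\tilde q$ is the posterior predictive probability of block $s$. The overlap bounds the number of terms in this sum.

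**Definition 2.** The *redundancy* of $Q$ on $\Omega$ is
$$R(\Omega)=\mathbb E_{P_\Omega}\log\frac{P_\Omega(\boldsymbol V)}{Q(\boldsymbol V)}.$$
We use two averages of it.

- $R_{\rm cor}$ is the mean of $R(\Omega_z)$, where $\Omega_z=\{(x,y)\in s_\lambda:x\le z_1,\ y\le z_2\}$ and $z$ is uniform on $s_\lambda$.
- $R_{\rm edge}$ is the mean of $R(\{t:\ell_\varphi(t)\le w\})$, where $\ell_\varphi(t)=\langle t-t_{\rm c},(\cos\varphi,\sin\varphi)\rangle$, $t_{\rm c}$ is the center of the image, and $(\varphi,w)$ is uniform on $[0,2\pi)\times[-n,n]$.

If the overlap is unrestricted, a uniform prior on the segmentations into $\Omega_z$ and its complement gives $R_{\rm cor}=O(d)$. The quadtree is far from this value.

**Proposition 1.** The quadtree code of [1], with division probability $1/2$ and the standard prior, satisfies
$$cn/d-2\le R_{\rm cor}\le Cn,\qquad R_{\rm edge}\le Cn .$$

The possible improvement is governed by the following number.

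**Definition 3.** The *triangle of size $\gamma$ with corner $(\alpha,\beta)$* is
$$\{(\xi,\eta)\in\mathbb R^2:\ \xi\ge\alpha,\ \eta\ge\beta,\ (\xi-\alpha)+(\eta-\beta)\le\gamma\}.$$
Let $\gamma_D$ be the least $\gamma$ for which $D$ triangles of size $\gamma$ cover $[0,1]^2$.

Replacing a negative coordinate of a corner by 0 does not reduce the part of the square that the triangle covers. Thus we always take corners in $[0,1]^2$, and the minimum exists by compactness. One corner must then be $(0,0)$.

**Lemma 1.** Let $D\ge2$ and $h=\lfloor\sqrt{3D}\rfloor-1$. Then
$$\sqrt{3/D}\le\gamma_D\le 3/h=\sqrt{3/D}+O(1/D).$$
The upper bound is attained by a covering whose corners lie in $\{0,1/h,\dots,(h-1)/h\}^2$. We call it the *lattice covering*.

Lemma 1 follows from the classical results of Fáry [13] and Januszewski [14]; see Appendix B.

Triangles appear for the following reason. Consider the pixels of $\Omega_z$ at distances about $n^\xi$ and $n^\eta$ from its two sides. Blocks of dimensions $n^\alpha\times n^\beta$ fit around these pixels only if $\alpha\le\xi$ and $\beta\le\eta$, and about $n^{(\xi-\alpha)+(\eta-\beta)}$ of them are then needed. With a budget of $n^\gamma$ blocks, one shape therefore serves one triangle of scales $(\xi,\eta)$. The next theorem shows that irregular blocks, contexts, and mixing cannot improve this exponent.

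**Theorem 1.** Every block code of overlap at most $D\le n$ satisfies
$$R_{\rm cor}\ge\frac{c\,n^{\gamma_D}}{D\,d^3}-2 .$$

For straight edges, a polylogarithmic overlap does not lower the exponent at all.

**Theorem 2.** Every block code of overlap at most $D\le n$ satisfies
$$R_{\rm edge}\ge\frac{c\,n}{D^4+Dd}-2 .$$

Proposition 1 and both theorems are proved in Appendix A.

## IV. The proposed model and the efficient algorithm

Take a covering of $[0,1]^2$ by at most $D$ triangles of size $\gamma$, and put
$$\mathcal P=\{(\lfloor\alpha d\rfloor,\lfloor\beta d\rfloor):(\alpha,\beta)\text{ is a corner}\}.$$
Let $X$ consist of $d$ and the first coordinates of $\mathcal P$. Let $Y$ consist of $d$ and the second coordinates. Then $|X||Y|\le(D+1)^2$. For the lattice covering, $|X||Y|\le(h+1)^2\le3D$.

**Definition 4.** A *cell of shape $(i,j)$* is a product of two dyadic intervals of lengths $2^i$ and $2^j$. A *node* is a cell whose shape is in $X\times Y$. A node of shape $(i,j)$ has the following options.

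1. If $(i,j)\in\mathcal P$, it may *stop* and become a block.
2. If $i>0$, it may be *cut* into cells of shape $(i^-,j)$, where $i^-$ is the predecessor of $i$ in $X$.
3. If $j>0$, it may be *cut* into cells of shape $(i,j^-)$, where $j^-$ is the predecessor of $j$ in $Y$.

Every node has an option because $(0,0)\in\mathcal P$. Starting from $s_\lambda$, each node $s$ that is reached independently chooses an option $o$ from the uniform distribution $g_{s,o}$. We define $p(m)$ as the law of the resulting segmentation, and we use the standard prior for the parameters.

The overlap of this model is at most $|\mathcal P|\le D$. Its Bayes code is calculated by the recursion of [1] with several options per node. Recursions of this kind also appear in [15] and [16].

**Definition 5.** Set $g_{s,o|-1}=g_{s,o}$. At time $t$, process the nodes $s\ni t$ in increasing order of size. Let $q_{s,o}=\tilde q(v_t\mid v^{t-1},s)$ if $o$ is the stop option. If $o$ is a cut, let $q_{s,o}=q(v_t\mid v^{t-1},s')$, where $s'$ is the resulting child that contains $t$. Then put
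$$q(v_t\mid v^{t-1},s)=\sum_o g_{s,o|t-1}\,q_{s,o},\qquad g_{s,o|t}=\frac{g_{s,o|t-1}\,q_{s,o}}{q(v_t\mid v^{t-1},s)}.$$
The weights of the other nodes are unchanged.

**Theorem 3.** For the proposed model, $q^*(v_t\mid v^{t-1})=q(v_t\mid v^{t-1},s_\lambda)$. Each pixel requires at most $D$ block predictions and $O(|X||Y|)$ arithmetic operations, which is $O(D)$ for the lattice covering.

**Theorem 4.** Let $P$ be any source of the form in Assumption 1 whose segmentation consists of $K$ axis-parallel rectangles. The proposed code satisfies, for every image $\boldsymbol v$,
$$\log\frac{P(\boldsymbol v)}{Q(\boldsymbol v)}\le 64\,K\,|X||Y|\,\bigl(2^r(d+1)+4\bigr)\,n^{\gamma}.$$

The proofs are in Appendix B. The tiling in Theorem 4 need not be obtainable by successive cuts. With the lattice covering and $D=d+1$, the bound is $O(Kd^2\,2^{\sqrt{3d}})$, and the cost is $O(d)$ operations per pixel, as in [1].

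**Corollary 1.** Let $R^*(d,D)$ be the infimum of $R_{\rm cor}$ over all block codes of overlap at most $D$. For $1\le D\le n$,
$$\frac{c\,n^{\gamma_D}}{Dd^3}-2\ \le\ R^*(d,D)\ \le\ C D^2d\,n^{\gamma_D}.$$
In particular, as $d\to\infty$:

1. For every fixed $D$, $R^*(d,D)=n^{\gamma_D+o(1)}$.
2. At the overlap of the quadtree, $R^*(d,d+1)=2^{\sqrt{3d}+O(\log d)}$.
3. $R^*(d,D)\le d^{O(1)}$ if and only if $D$ is at least of order $(d/\log d)^2$.

*Proof.* The lower bound is Theorem 1. For the upper bound, apply Theorem 4 to an optimal covering, noting that $P_{\Omega_z}$ needs $K\le3$. The three statements then follow from Lemma 1. For the third, it suffices to consider $D\le d^2$, since $R^*$ is nonincreasing in $D$. $\square$

The proofs also give the exponent of the range searching problem in Section I-B.

**Corollary 2.** Consider families of subsets of $s_\lambda$ that contain all singletons and cover each pixel at most $D$ times. Let $K^*$ be the least $K$ such that, for some such family, every $\Omega_z$ is a union of at most $K$ members. Then
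$$\frac{n^{\gamma_D}}{768\,Dd^2(d+1)}\le K^*\le64(D+1)^2n^{\gamma_D}.$$
The upper bound holds with disjoint unions.

## V. Examples

On corners, the quadtree has exponent 1 with overlap $d+1$. The four corners $\{0,1/2\}^2$ give $\gamma_4\le1$, so four blocks per pixel already match this exponent. The nine corners $\{0,1/3,2/3\}^2$ give $\gamma_9\le2/3$.

Suppose that the corners form a product of sets of sizes $D_1$ and $D_2$, with $D_1D_2\le D$. These sets leave gaps of lengths at least $1/D_1$ and $1/D_2$ in $[0,1]$. Hence $\gamma\ge1/D_1+1/D_2\ge2/\sqrt D$. Table I compares this value with Lemma 1.

**Table I. Bounds on the exponent**

| Overlap $D$ | 27 | 48 | 75 | 300 |
|---|---|---|---|---|
| Every block code: at least $\sqrt{3/D}$ | 0.333 | 0.250 | 0.200 | 0.100 |
| Lattice covering: $3/h$ | 0.375 | 0.273 | 0.214 | 0.103 |
| Product coverings: at least $2/\sqrt D$ | 0.385 | 0.289 | 0.231 | 0.115 |

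The advantages of the quadtree can be retained. The equal mixture of the quadtree code and the lattice code with $D=d+1$ has overlap at most $2d+1$. On every image, its ideal code length is within one bit of the better of the two.

These comparisons are asymptotic. We have not optimized the polynomial factors or performed experiments on real images.

## VI. Future works

The first problem is to close the polynomial gap in Corollary 1 and to find the exact dependence on $D$ in Theorem 2. The second is to treat real-valued pixels with autoregressive block models. The third is the extension to volume data and video, where we expect coverings by tetrahedra to play the role of coverings by triangles.

## VII. Conclusion

Under Assumptions 1–3, we determined how much the quadtree model can gain from a change of its blocks and prior at the same overlap. For a rectangular corner, the redundancy falls from $2^{d-O(\log d)}$ to $2^{\sqrt{3d}+O(\log d)}$ and no further, and an exact algorithm attains this at the same order of cost. For a random straight edge, the gain is at most a factor polynomial in $d$.

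## Appendix A. Proofs of the lower bounds

### A. From the geometry of blocks to redundancy

We use two standard inequalities [17].

- *Bounded differences.* If a function of independent variables changes by at most $e_i$ when the $i$-th variable changes, then it exceeds its mean by $\tau>0$ or more with probability at most $\exp(-2\tau^2/\sum_i e_i^2)$.
- *Azuma's inequality.* A sum of $N$ martingale differences in $[-1,1]$ is at least $\tau N$ with probability at most $\exp(-\tau^2N/2)$.

**Lemma 2.** Let the overlap be at most $n$. Let $A\subseteq\Omega$, $0<\varepsilon\le1$, and $M\ge d/\varepsilon$. Suppose that every $s\in\mathcal S$ satisfies
$$|s\cap A|\le M\quad\text{or}\quad|s\setminus\Omega|\ge\varepsilon|s\cap A|.\tag{1}$$
Then $R(\Omega)\ge c|A|/M-2$.

*Proof.* We construct one event that is likely under $P_\Omega$ and unlikely under every segmentation. Put
$$\Delta=|a-b|,\qquad\delta=(a\kappa-\mu)/4,\qquad\zeta=\min\{\delta,\kappa\Delta/16\}.$$
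Let $C_0\ge1$ be a constant chosen below. We may assume $|A|>C_0M$, since otherwise the claim holds with $c\le1/C_0$.

**Step 1: the event.** Call $s\in\mathcal S$ *heavy* if $|s\cap A|>C_0M$, and *light* otherwise. Let $\mathcal E$ consist of $A$ and the sets $s\cap A$ and $s\setminus\Omega$ for all heavy $s$. By (1), each member of $\mathcal E$ has at least $C_0d$ pixels. Since $|\mathcal S|\le n^3$, we have $|\mathcal E|\le2n^3+1$. For $E\in\mathcal E$, let $\pi_E=a$ if $E\subseteq\Omega$, and let $\pi_E=b$ if $E\cap\Omega=\emptyset$.

Let $U_t$ be the indicator of $\omega_t=\mathbf 1$, and define
$$U(E)=\sum_{t\in E}U_t,\qquad W(E)=\sum_{t\in E}U_tV_t .$$
Under $P_\Omega$, we have $\mathbb E\,U(E)\ge\kappa|E|$ and $\mathbb E\,W(E)=\pi_E\,\mathbb E\,U(E)$. Let $T$ be the event that, for every $E\in\mathcal E$, both $U(E)$ and $W(E)$ are within $\zeta|E|$ of their means under $P_\Omega$.

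In either sum, each term depends on at most $r+1$ pixels, and each pixel affects at most $r+1$ terms. The bounded differences inequality therefore applies with $\sum_ie_i^2\le(r+1)^2|E|$. It gives
$$1-P_\Omega(T)\le4(2n^3+1)\exp\!\left(-\frac{2\zeta^2C_0d}{(r+1)^2}\right)\le\frac12$$
for a sufficiently large $C_0$. On $T$, we have
$$W(A)\ge(\mu+3\delta)|A|,\tag{2}$$
and, for every $E\in\mathcal E$,
$$U(E)\ge\kappa|E|/2,\qquad|W(E)-\pi_EU(E)|\le\kappa\Delta|E|/8.\tag{3}$$

Now fix $m\in\mathcal M$, and generate the parameters and the image from the model given $m$. Write $\vartheta_s=\theta_s(\mathbf 1)$. For $t\in s\in m$, put $Z_t=U_t(V_t-\vartheta_s)$. Conditionally on the parameters, the $Z_t$ are martingale differences in $[-1,1]$.

**Step 2: the heavy blocks of $m$ contain at most $\delta|A|$ pixels of $A$.** In this case,
$$W(A)\le\sum_{t\in A}Z_t+\delta|A|+L,\qquad L=\sum_{\text{light }s\in m}|s\cap A|\,\vartheta_s .$$
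By (2), the event $T$ forces $\sum_{t\in A}Z_t\ge\delta|A|$ or $L\ge(\mu+\delta)|A|$. Azuma's inequality applies to the first sum. The terms of $L$ are independent, and $\mathbb EL\le\mu|A|$. The squares of their ranges sum to at most $C_0M|A|$. Hence
$$\Pr(T\mid m)\le\exp(-\delta^2|A|/2)+\exp\bigl(-2\delta^2|A|/(C_0M)\bigr).$$

**Step 3: the heavy blocks of $m$ contain more than $\delta|A|$ pixels of $A$.** Condition on the parameters. For each heavy $s\in m$, choose $E_s\in\{s\cap A,\ s\setminus\Omega\}$ with $|\pi_{E_s}-\vartheta_s|\ge\Delta/2$. Let $\sigma_s$ be the sign of $\pi_{E_s}-\vartheta_s$. On $T$, (3) gives
$$\sigma_s\sum_{t\in E_s}Z_t=\sigma_s\bigl(W(E_s)-\pi_{E_s}U(E_s)\bigr)+|\pi_{E_s}-\vartheta_s|\,U(E_s)\ge\frac{\kappa\Delta}{8}|E_s| .$$
The sets $E_s$ are disjoint. By (1), their total size is at least $\varepsilon\delta|A|\ge\delta|A|/M$. The sets and the signs depend only on $m$ and the parameters. Summing over $s$, applying Azuma's inequality, and averaging over the parameters, we obtain
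$$\Pr(T\mid m)\le\exp\bigl(-\kappa^2\Delta^2\delta|A|/(128M)\bigr).$$

**Step 4: conclusion.** The event $T$ does not depend on $m$. Thus $Q(T)\le2\exp(-c_1|A|/M)$ for a constant $c_1>0$, whatever $p(m)$ is. By the data processing inequality,
$$R(\Omega)\ge P_\Omega(T)\log\frac1{Q(T)}-1\ge\frac{c_1|A|}{2M}-\frac32 .\qquad\square$$

### B. Proof of Theorem 1

The next lemma extracts a covering by triangles from an arbitrary family of sets. Counting the points under a hyperbola is a familiar device in range searching (cf. [9]). We apply it at quantiles of the blocks, so that blocks crossing the boundary are also controlled.

**Lemma 3.** Let $\mathcal S$ contain all singletons and cover each pixel at most $D$ times. Put $\varepsilon=1/(24D)$. There are $M\ge d/\varepsilon$ and sets $A_z\subseteq\Omega_z$, for $z\in s_\lambda$, with the following properties.

1. Every $s\in\mathcal S$ that meets $A_z$ satisfies $|s|\le M$ or $|s\setminus\Omega_z|\ge\varepsilon|s|$.
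2. The mean of $|A_z|/M$ over $z$ is at least $n^{\gamma_D}/(768Dd^2(d+1))$.

*Proof.* Put $\rho=\varepsilon/(d+1)$.

**Step 1: regular pixels.** For $s\in\mathcal S$, let $\xi_s$ be the largest integer such that at least $\varepsilon|s|$ pixels $(x,y)\in s$ have $x\ge\xi_s$. Define $\eta_s$ in the same way from the second coordinate. Call $(x,y)\in s$ *exceptional for $s$* if
$$x>\xi_s,\quad\text{or}\quad y>\eta_s,\quad\text{or}\quad(\xi_s-x+1)(\eta_s-y+1)\le\rho|s|.$$
Each of the first two conditions holds for fewer than $\varepsilon|s|$ pixels. For the remaining pixels, the two factors lie in $\{1,\dots,n\}$. The number of such pairs with product at most $\rho|s|$ is at most
$$\sum_{e=1}^n\frac{\rho|s|}{e}\le\rho|s|(d+1)=\varepsilon|s|.$$
Since $\sum_s|s|\le Dn^2$, at most $3\varepsilon Dn^2=n^2/8$ pixels are exceptional for some $s$. Call a pixel *regular* if it lies in $\{0,\dots,n/2-1\}^2$ and is exceptional for no $s$. There are at least $n^2/8$ regular pixels.

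**Step 2: a badly served scale.** Fix a regular pixel $t=(x,y)$. For $s\in\mathcal S_t$, put
$$i_s=\lceil\log(\xi_s-x+1)\rceil,\qquad j_s=\lceil\log(\eta_s-y+1)\rceil .$$
Regularity gives
$$|s|<2^{i_s+j_s}/\rho.\tag{4}$$
We claim that some $(k,l)\in\{0,\dots,d-1\}^2$ satisfies, for all $s\in\mathcal S_t$,
$$i_s\le k\ \text{ and }\ j_s\le l\quad\Longrightarrow\quad k+l-i_s-j_s\ge\gamma_Dd-2.\tag{5}$$
Otherwise, each square $[k,k+1]\times[l,l+1]$ lies in a triangle of size less than $\gamma_Dd$ whose corner is one of the at most $D$ points $(i_s,j_s)$. Take the largest of these finitely many sizes and rescale by $1/d$. This gives a covering of $[0,1]^2$ by at most $D$ triangles of size less than $\gamma_D$, which is a contradiction.

**Step 3: a common scale.** By the pigeonhole principle, one pair $(k,l)$ satisfies (5) for a set $G$ of at least $n^2/(8d^2)$ regular pixels. Define
$$M=\frac{4\cdot2^{k+l}}{\rho\,n^{\gamma_D}},\qquad A_z=\{(x,y)\in G:\ 0\le z_1-x<2^k,\ 0\le z_2-y<2^l\}.$$
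The singleton $\{t\}$ has $(i_s,j_s)=(0,0)$. Hence (5) gives $2^{k+l}\ge n^{\gamma_D}/4$, and so $M\ge1/\rho\ge d/\varepsilon$.

Suppose that $s$ contains a pixel $t\in A_z$. If $z_1<\xi_s$ or $z_2<\eta_s$, then $|s\setminus\Omega_z|\ge\varepsilon|s|$. Otherwise, $i_s\le k$ and $j_s\le l$, and (4) and (5) give $|s|\le M$. This proves the first property.

Since $2^k,2^l\le n/2$, each pixel of $G$ belongs to $A_z$ for exactly $2^{k+l}$ values of $z\in s_\lambda$. The mean of $|A_z|$ is therefore at least $2^{k+l}/(8d^2)$. Dividing by $M$ gives $\rho n^{\gamma_D}/(32d^2)$, which is the second property. $\square$

The first property implies (1). Applying Lemma 2 to $A_z\subseteq\Omega_z$ and averaging over $z$ proves Theorem 1. $\square$

If $\Omega_z$ is a union of members of $\mathcal S$, then those that meet $A_z$ have at most $M$ pixels each. At least $|A_z|/M$ members are therefore needed. This proves the lower bound of Corollary 2.

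### C. Proof of Theorem 2

Put $\varepsilon=1/(4D)$ and $M=100\varepsilon^{-4}+d/\varepsilon$. For $s\in\mathcal S$ with $|s|>M$, let $\xi_s(\varphi)$ be the largest number such that at least $\varepsilon|s|$ pixels of $s$ have $\ell_\varphi\ge\xi_s(\varphi)$. Let $f_s(\varphi)$ count the pixels of $s$ with $\xi_s(\varphi)-1<\ell_\varphi\le\xi_s(\varphi)$.

We bound $f_s$ by counting pairs, in the manner of [18]. For distinct pixels $t,t'$,
$$\Pr_\varphi\bigl(|\ell_\varphi(t)-\ell_\varphi(t')|<1\bigr)=\frac2\pi\arcsin\frac1{\|t-t'\|}\le\frac1{\|t-t'\|}.$$
There are $8j$ lattice points at maximum-norm distance $j$ from $t$. Splitting the sum at $J=\lfloor\sqrt{|s|}\rfloor$ gives
$$\sum_{t'\in s\setminus\{t\}}\frac1{\|t-t'\|}\le8J+\frac{|s|}{J+1}\le9\sqrt{|s|}.$$
Hence $\mathbb Ef_s^2\le|s|+9|s|^{3/2}\le10|s|^{3/2}$. Since $|s|>100\varepsilon^{-4}$, it follows that $\mathbb Ef_s\le\sqrt{10}\,|s|^{3/4}\le\varepsilon|s|$.

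Call $t$ *bad for $\varphi$* if $\ell_\varphi(t)>\xi_s(\varphi)-1$ for some $s\in\mathcal S_t$ with $|s|>M$. One block makes at most $\varepsilon|s|+f_s(\varphi)$ pixels bad. The expected number of bad pixels is therefore at most $2\varepsilon Dn^2=n^2/2$.

Let $\Omega=\{t:\ell_\varphi(t)\le w\}$. Let $A$ consist of the pixels that are not bad and satisfy $w-1<\ell_\varphi(t)\le w$. Since $|\ell_\varphi(t)|\le n-1$, this condition on $w$ has probability $1/(2n)$ for each $t$ and $\varphi$. Thus $\mathbb E|A|\ge n/4$.

If $s$ meets $A$ and $|s|>M$, then $w<\xi_s(\varphi)$, and so $|s\setminus\Omega|\ge\varepsilon|s|$. Hence (1) holds. Lemma 2 gives $R_{\rm edge}\ge cn/(4M)-2$, and $M=O(D^4+Dd)$. $\square$

### D. Proof of Proposition 1

For even $z_1$, take $A=\{z_1\}\times\{0,\dots,z_2\}$. For odd $z_1$, take $A=\emptyset$. The mean of $|A|$ is at least $n/4$. A quadtree block other than a singleton is a union of aligned $2\times2$ squares. If it contains $(z_1,y)\in A$, it also contains $(z_1+1,y)\notin\Omega_z$. Thus (1) holds with $\varepsilon=1$ and $M=2d$, and Lemma 2 gives the lower bound.

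This argument also allows any blocks contained in an aligned $2\times2$ square. It therefore applies to improper quadtrees, once $d$ is large enough that their overlap is at most $n$.

For the upper bounds, we use the Krichevsky–Trofimov bound [2]. On any binary sequence of length $N\ge1$, the code length of the $\mathrm{Beta}(1/2,1/2)$ mixture exceeds that of any Bernoulli law by at most $\frac12\log N+1$. Apply this to each context in each block. For the standard prior and all $m,\boldsymbol\theta^m,\boldsymbol v$, we get
$$\log\frac{p(\boldsymbol v\mid\boldsymbol\theta^m,m)}{Q(\boldsymbol v)}\le\log\frac1{p(m)}+2^r\sum_{s\in m}\Bigl(\tfrac12\log|s|+1\Bigr).\tag{6}$$
Take the quadtree that divides exactly the squares meeting both $\Omega$ and its complement. The boundary lies on at most two lines, so this tree has $O(2^e)$ nodes at depth $e$. Each of them contributes at most $1+2^r(d-e+1)$ to (6). The sum over $0\le e\le d$ is $O(n)$. $\square$

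## Appendix B. Validity of the proposed model and algorithm

### A. Proof of Lemma 1

Januszewski [14] proved that every covering of the plane by translates of a triangle has density at least $3/2$. Repeating a covering of the unit square periodically gives a covering of density at most $D\gamma^2/2$. Hence $\gamma_D\ge\sqrt{3/D}$.

For the upper bound, we use the thinnest lattice covering [13]. Consider the pairs $(i,j)\in\{-1,\dots,h-1\}^2$ with $i\equiv j\pmod3$. Their number is $\lceil(h+1)^2/3\rceil\le D$. For $0\le k,l<h$, one of $(k,l)$, $(k-1,l)$, $(k,l-1)$ is such a pair. The triangle of size 3 with that corner contains $[k,k+1]\times[l,l+1]$. It remains to replace negative coordinates by 0 and rescale by $1/h$. $\square$

### B. Proof of Theorem 3

For a node $s$ that may stop, let
$$F_t(s,\mathrm{stop})=\int\prod_{t'\in s,\ t'\le t}p(v_{t'}\mid\omega_{t'},\theta_s)\,p_s(\mathrm d\theta_s).$$
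For a cut $o$, let $F_t(s,o)$ be the product of $F_t(s')$ over the resulting children $s'$. Let $F_t(s)=\sum_og_{s,o}F_t(s,o)$. All these quantities are positive and equal 1 at $t=-1$. Expanding the recursion enumerates all choices of options with their probabilities, so $F_t(s_\lambda)=Q(v^t)$.

We prove the following identities, the second for $s\ni t$:
$$g_{s,o|t}=\frac{g_{s,o}F_t(s,o)}{F_t(s)},\qquad q(v_t\mid v^{t-1},s)=\frac{F_t(s)}{F_{t-1}(s)}.\tag{7}$$
We use induction on $t$ and, for each $t$, on $|s|$. The first identity holds at $t=-1$. If $t\notin s$, nothing changes at $s$.

Let $t\in s$. Then $q_{s,o}=F_t(s,o)/F_{t-1}(s,o)$ for each option. For the stop option, this is the definition of $\tilde q$. For a cut, it follows from the induction hypothesis, because exactly one child contains $t$. Therefore
$$g_{s,o|t-1}\,q_{s,o}=\frac{g_{s,o}F_t(s,o)}{F_{t-1}(s)}.$$
Summing over $o$ gives the second identity in (7), and normalizing gives the first. At $s=s_\lambda$, we obtain $Q(v^t)/Q(v^{t-1})=q^*(v_t\mid v^{t-1})$.

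Exactly $|X||Y|$ nodes contain $t$. Each has at most three options, and at most $D$ of them may stop. Finally, $\tilde q=(N'+1/2)/(N+1)$, where $N$ counts the earlier pixels of $s$ with context $\omega_t$, and $N'$ counts those among them with value $v_t$. This proves the bound on the cost. $\square$

### C. Proof of Theorem 4

**Lemma 4.** Every axis-parallel rectangle $I\times J\subseteq s_\lambda$ has a partition into at most $64|X||Y|n^\gamma$ cells with shapes in $\mathcal P$.

*Proof.* Let $i^+$ be the successor of $i$ in $X\cup\{d+1\}$. Among the dyadic intervals with lengths $2^i$, $i\in X$, take the maximal ones contained in $I$. They partition $I$ because $0\in X$. For $i<d$, each one of length $2^i$ lies in a dyadic interval of length $2^{i^+}$ that meets $I$ but is not contained in $I$. There are at most two such larger intervals. Thus the pieces of length $2^i$ have total length at most $2\cdot2^{i^+}$. This also holds for $i=d$.

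Partition $J$ in the same way using $Y$, and take products. The resulting cells of shape $(i,j)$ have total area at most $4\cdot2^{i^++j^+}$.

The point $((i^+-1)/d,(j^+-1)/d)$ lies in a triangle of the covering. After rounding its corner, we get $(i',j')\in\mathcal P$ with
$$i'<i^+,\qquad j'<j^+,\qquad i^++j^+-i'-j'\le\gamma d+4 .$$
Since $i'\in X$ and $j'\in Y$, we have $i'\le i$ and $j'\le j$. We can therefore divide all the cells of shape $(i,j)$ into cells of shape $(i',j')$. This produces at most $4\cdot2^{\gamma d+4}=64n^\gamma$ cells. Summing over $(i,j)\in X\times Y$ completes the proof. $\square$

Applied to an optimal covering, Lemma 4 also gives the upper bound of Corollary 2. The next lemma adapts a known property of dyadic tilings [19].

**Lemma 5.** Every partition $m$ of $s_\lambda$ into cells with shapes in $\mathcal P$ satisfies $p(m)\ge9^{-|m|}$.

*Proof.* We show by induction on $|s|$ that every such partition of a node $s=I\times J$ can be generated from $s$. If the partition is $\{s\}$, the node stops.

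Otherwise, there cannot be both a piece with first factor $I$ and a piece with second factor $J$. Such pieces would intersect, so they would both equal $s$. By symmetry, suppose that no piece has first factor $I$, and let $|I|=2^i$. Then $i>0$, and the first factor of every piece is a dyadic interval of length at most $2^{i^-}$. Each piece therefore lies in one child of the cut in the first coordinate. We make this cut and apply the induction hypothesis to the children.

Every cut has at least two children, so the resulting tree has fewer than $2|m|$ nodes. Each node chooses its required option with probability at least $1/3$. $\square$

To prove Theorem 4, apply Lemma 4 to each of the $K$ rectangles. This gives a segmentation $m$ with $|m|\le64K|X||Y|n^\gamma$. Giving each cell the parameter of its rectangle represents $P$ as $p(\cdot\mid\boldsymbol\theta^m,m)$. Since $\frac12\log|s|\le d$ for every block, (6) and Lemma 5 yield
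$$\log\frac{P(\boldsymbol v)}{Q(\boldsymbol v)}\le|m|\bigl(\log9+2^r(d+1)\bigr)\le64K|X||Y|\bigl(2^r(d+1)+4\bigr)n^\gamma .\qquad\square$$
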